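\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dec}{dec}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
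\newtheorem{corollary}{Corollary}

\title{Removing the Plug-in Bias in Agnostic Metalearning:\\ Minimax Rates for Unequal Task Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metalearner uses data from many tasks to choose a representation, which is judged by the error of the best classifier it supports on a new task. That error is a concave function of the task distribution, so its empirical version is biased, and averaging over tasks does not reduce the bias. Known agnostic guarantees therefore ask for order $\epsilon^{-2}$ examples from each of at least order $\epsilon^{-2}$ tasks. For halfspaces over a linear representation $\R^d\to\R^k$, the best published bound for learning an $\epsilon$-optimal representation is $\tO(dk^3\epsilon^{-6})$ examples in total.

We show that the optimal total is $\tT(dk^3\epsilon^{-2})$ and that it can only be reached with unequal task sizes: equal sizes need $\tT(dk^3\epsilon^{-4})$ examples. More generally, for all task sizes $n_1\ge\dots\ge n_t$ the minimax excess risk is, up to logarithmic factors,
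$\max_{j\le t+1}\sqrt{\min\{1,dk^2/j\}\min\{1,k/n_j\}}$, where $n_{t+1}=0$. The optimal sizes follow Zipf's law, $n_j\propto 1/j$, with $\tO(k)$ examples per task on average. The upper bound minimizes a clipped multilevel Monte Carlo estimate of the risk and applies to general families of VC classes. The lower bound also covers learners that choose the task sizes adaptively.
\end{abstract}

\section{Introduction}

In metalearning, tasks are drawn from an unknown environment $\cQ$ and the learner receives a sample from each \cite{baxter}. Tasks may be the users of a service or the hospitals in a network. The learner outputs a representation $h$, which determines a class $\cF_h$ of classifiers to be used on later tasks. The risk of the representation is
\begin{equation}\label{eq:risk}
R_\cQ(h)=\E_{P\sim\cQ}\big[\opt_h(P)\big],\qquad \opt_h(P)=\inf_{f\in\cF_h}J_f(P),
\end{equation}
where $J_f(P)$ is the error probability of $f$ on the task $P$. In the \emph{agnostic} setting nothing is assumed about $\cQ$, and the goal is to come within $\epsilon$ of the smallest risk.

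The difficulty is that $\opt_h(P)$ is a nonlinear function of the expectations $(J_f(P))_f$. For a sample $S$ of size $n$, each $J_f(S)$ is unbiased, but in general
\[
\E\Big[\inf_f J_f(S)\Big]<\inf_f\E\big[J_f(S)\big].
\]
The gap can be of order $n^{-1/2}$, and it depends on $h$, so it distorts comparisons between representations. The standard remedy is to take order $\epsilon^{-2}$ examples from every task. Order $\epsilon^{-2}$ tasks are also needed, so the general bounds use order $\epsilon^{-4}$ examples or more \cite{baxter,maurer,aliakbarpour}.

Aliakbarpour et al.\ \cite{aliakbarpour} asked how many tasks, and how many examples per task, distribution-free metalearning requires. Their main example is halfspaces over linear maps $\R^d\to\R^k$. In the realizable case they showed that $k+2$ examples per task suffice. In the agnostic case their bound for learning a representation is $\tO(dk^2\epsilon^{-4})$ tasks with $\tO(k\epsilon^{-2})$ examples each. Alon et al.\ \cite{alon} studied the error as a joint function of the two resources in the realizable case and left the agnostic case open. Both works give all tasks the same size, although real collections usually have a few large tasks and many small ones. This leads to the following question.
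\[
\fbox{\begin{minipage}{0.9\linewidth}\centering
How many examples does agnostic metalearning require, and how must they be divided among the tasks?
\end{minipage}}
\]
We answer both parts up to logarithmic factors, by finding the minimax excess risk for every list of task sizes.

\paragraph{Technical overview and novelty.}
The starting point is an idea that Ganesh and Aggarwal \cite{ganesh} use in concave multi-objective reinforcement learning. They trace an $\epsilon^{-4}$ bound to the bias of a nonlinear function of empirical returns. They remove it with multilevel Monte Carlo (MLMC), which writes a large-batch estimate as a telescoping sum over nested batches. We apply this device to $\opt_h$, with task sizes in the role of batch sizes. The correction from size $n/2$ to size $n$ is of order $n^{-1/2}$, so few large tasks are needed to estimate it. Our estimate has to be accurate for infinitely many $h$ at once, including those that overfit particular tasks. We obtain this by clipping each correction.

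Most of the work is in the lower bound, which shows that every level of the sum is necessary. We construct environments in which the best representation depends on information that tasks below a given size almost never reveal. We also show that each of order $dk$ real entries of a representation can store order $k$ bits, any one of which a task can test. This gives the effective dimension $dk^2$.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{The minimax rate for all task sizes.} We give a learner and an excess risk bound for general families of VC classes and arbitrary task sizes (Theorem~\ref{thm:upper}). For halfspaces over linear representations, a lower bound matches it in $d$, $k$ and all the sizes, up to logarithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:profile}).
\item \textbf{Optimal sample and task complexity.} For this family, $\tT(dk^3\epsilon^{-2})$ examples and $\tT(dk^2\epsilon^{-2})$ tasks are necessary and sufficient. Equal sizes cost an additional factor $\tT(\epsilon^{-2})$ in examples, and adaptive sampling saves at most logarithmic factors (Corollary~\ref{cor:budget}).
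\end{itemize}

\subsection{Related Works}

\paragraph{Distribution-free metalearning.}
The model is due to Baxter \cite{baxter}, and Maurer et al.\ \cite{maurer} give bounds in terms of Gaussian complexities. The closest work is \cite{aliakbarpour}. In addition to the results above, it gives an \emph{improper} learner that uses $\mathcal O(d)$ tasks of size $\tO(k\epsilon^{-2})$. That learner comes from a reduction to multitask learning and does not have to output a linear representation. We study the proper problem, and our lower bound shows that it is strictly harder.

\paragraph{Tasks of different sizes.}
Kong et al.\ \cite{kong} combine many small tasks with a few larger ones in mixed linear regression. Zakerinia and Lampert \cite{zakerinia} prove generalization bounds for multitask learning and metalearning with unequal sample sizes. We are not aware of earlier minimax rates for \eqref{eq:risk} with unequal sizes.

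\paragraph{Multilevel estimation and lower bound techniques.}
MLMC goes back to Heinrich \cite{heinrich} and Giles \cite{giles}. It has been applied to functions of expectations \cite{blanchet}, to expected maxima of conditional means \cite{gilesgoda}, and to conditional stochastic optimization \cite{hu21}, where the plug-in method has a similar $\epsilon^{-4}$ bound \cite{hu20}. Our lower bound uses the moment-matching priors of \cite{lepski,cailow} and Assouad's method \cite{tsybakov}. Storing many bits in one real weight is familiar from VC lower bounds for neural networks \cite{bmm}. Here the bits are extracted by the optimization over classifiers, and we make the extraction tolerate violated constraints, in the spirit of gap reductions for linear systems \cite{abss}.

\section{Problem Setting}

A task is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and $J_f(P)=P(f(x)\ne y)$. An environment $\cQ$ is a distribution over tasks. Each $h$ in a family $\cH$ specifies a nonempty class $\cF_h$ of classifiers. The excess risk of $h$ is
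\[
\cE_\cQ(h)=R_\cQ(h)-\inf_{h'\in\cH}R_\cQ(h').
\]
We identify a sample $S$ with its empirical distribution, so $\opt_h(S)$ is the smallest training error over $\cF_h$. The \emph{linear family} is $\cH=\R^{k\times d}$ with
\[
\cF_B=\big\{x\mapsto\sgn(\langle w,Bx\rangle+z_0):w\in\R^k,\ z_0\in\R\big\},\qquad \sgn(0)=1.
\]

A \emph{profile} is a list of integers $\bn=(n_1\ge\dots\ge n_t\ge1)$. We put $N=\sum_i n_i$ and $n_{t+1}=0$. Tasks $P_1,\dots,P_t$ are drawn independently from $\cQ$. The learner observes samples $S_i\sim P_i^{n_i}$, independent given the tasks, and outputs $\widehat h\in\cH$. The rate of a profile is
\begin{equation}\label{eq:psi}
\Psi_{D,v}(\bn)=\max_{1\le j\le t+1}\sqrt{\Big(1\wedge\frac Dj\Big)\Big(1\wedge\frac v{n_j}\Big)},
\end{equation}
where $a\wedge b=\min\{a,b\}$ and $v/0=\infty$.

{\bf Adaptive sampling:} For lower bounds we allow a randomized learner to draw examples one at a time, each from a task chosen in view of the earlier ones. Such a learner is \emph{$(t,T,n)$-limited} if it uses at most $t$ tasks and takes more than $n$ examples from fewer than $T$ of them. A learner with profile $\bn$ is $(t,j,n_j)$-limited for every $j\le t+1$.

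The symbols $C,C_0,C_1,c_0,c_1,c_2$ denote positive absolute constants, and $C$ may change between occurrences. The notations $\tO$ and $\tT$ hide powers of $\log(d/\epsilon)$. For general families we make the usual assumption that the suprema below are measurable.

\section{Algorithm}

The learner minimizes an estimate of $R_\cQ$. Let $v\ge1$ bound the VC dimension of every $\cF_h$, and let $S^{[n]}$ be the first $n$ examples of a sample $S$.

\subsection{Plug-in Risk Estimator}

Fix $h$ and $P$, let $S\sim P^n$, and put $Z_n=\sup_{f\in\cF_h}|J_f(S)-J_f(P)|$. The VC bound \cite[Theorem 8.3.23]{vershynin} gives
\begin{equation}\label{eq:vc}
|\opt_h(S)-\opt_h(P)|\le Z_n,\qquad \E Z_n\le C_0\sqrt{v/n}.
\end{equation}
The usual estimator is $\frac1t\sum_i\opt_h(S_i)$. Its bias is the average of the biases of its terms, so a few large tasks do little to reduce it.

\subsection{Clipped MLMC Risk Estimator}

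Let $L=\lfloor\log_2n_1\rfloor$. For $0\le l\le L$, let $T_l\ge1$ be the number of tasks with $n_i\ge2^l$. Define
\[
\Delta_0(h,S)=\opt_h(S^{[1]}),\qquad
\Delta_l(h,S)=\opt_h(S^{[2^l]})-\opt_h(S^{[2^{l-1}]})\quad(l\ge1).
\]
Set $\bar v=v+\log(2N)$ and $b_l=1\wedge3(C_0+1)\sqrt{\bar v/2^l}$, and let $\clip_b$ be the projection onto $[-b,b]$. The estimator is
\begin{equation}\label{eq:est}
\widehat R(h)=\sum_{l=0}^L\widehat\Delta_l(h),\qquad
\widehat\Delta_l(h)=\frac1{T_l}\sum_{i=1}^{T_l}\clip_{b_l}\big(\Delta_l(h,S_i)\big).
\end{equation}
Each task contributes to all the levels for which it has enough examples. Since $\widehat R$ takes finitely many values, the minimum in Algorithm~\ref{alg} is attained.

\begin{algorithm}[h]
\caption{Multilevel Empirical Risk Minimization}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $S_1,\dots,S_t$ of sizes $n_1\ge\dots\ge n_t$, and the VC bound $v$
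\For{$l=0,\dots,\lfloor\log_2n_1\rfloor$}
\State Form the function $\widehat\Delta_l$ in \eqref{eq:est} from the tasks with at least $2^l$ examples
\EndFor
\State \textbf{Output:} $\widehat h\in\arg\min_{h\in\cH}\sum_l\widehat\Delta_l(h)$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:vc}
Every class $\cF_h$ has VC dimension at most $v$.
\end{assumption}

\begin{assumption}\label{as:growth}
For every $X\subseteq\mathcal X$ with $|X|\le N$, there are at most $\Gamma(N)$ distinct restricted classes $\cF_h|_X$ as $h$ ranges over $\cH$.
\end{assumption}

\paragraph{Discussion of assumptions.}
Neither assumption restricts the environment. The first measures how hard it is to fit one task, and the second measures how many essentially different representations there are. A finite family has $\Gamma(N)\le|\cH|$. For the linear family we count sign patterns of polynomials, as is also done in \cite{baxter,aliakbarpour}.

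\begin{lemma}\label{lem:growth}
The linear family satisfies Assumptions~\ref{as:vc} and~\ref{as:growth} with $v=k+1$ and $\log\Gamma(N)\le Cdk^2\log(2N)$.
\end{lemma}

\subsection{Main Theorems}

\begin{theorem}[Multilevel ERM]\label{thm:upper}
Let Assumptions~\ref{as:vc} and~\ref{as:growth} hold. For every environment $\cQ$, profile $\bn$ and $\delta\in(0,1]$, the output of Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\cE_\cQ(\widehat h)\le C\log(2N)\,\Psi_{\bar D,\bar v}(\bn),
\qquad \bar D=\log\frac{4N\Gamma(N)}\delta,\quad \bar v=v+\log(2N).
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider one of the following families, with the stated values of $D$ and $v$.
\begin{enumerate}
\item[(a)] The linear family with $3\le k\le d/2$, and $(D,v)=(dk^2,k)$.
\item[(b)] Its subfamily $\Sigma^{k\times d}$, where $\Sigma\subset\R$ is finite and contains $0$ and $1$, and $(D,v)=(dk,k)$.
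\item[(c)] For any integers $D\ge1$ and $v\ge4$, a suitable family of $2^D$ classes of VC dimension $v$.
\end{enumerate}
For all integers $t,T\ge1$ and $n\ge0$, and every $(t,T,n)$-limited learner, some environment $\cQ$ has
\[
\E\,\cE_\cQ(\widehat h)\ge\frac{c_1}{\log(v)\log(tv)}\sqrt{\Big(1\wedge\frac DT\Big)\Big(1\wedge\frac vn\Big)}.
\]
\end{theorem}

In all three cases the theorems match for every profile, up to factors polylogarithmic in $N$ and $v$, and in $|\Sigma|$ for case (b). We state the consequences for case (a).

\begin{corollary}[Minimax Rate]\label{cor:profile}
For the linear family with $3\le k\le d/2$ and every profile $\bn$,
\[
\frac{c_1\,\Psi_{dk^2,k}(\bn)}{\log(k)\log(tk)}\le\inf_{\widehat h}\sup_\cQ\E\,\cE_\cQ(\widehat h)\le C\log^2(2N)\,\Psi_{dk^2,k}(\bn).
\]
\end{corollary}

\begin{corollary}[Sample and Task Complexity]\label{cor:budget}
Let $3\le k\le d/2$ and $0<\epsilon\le c_2/\log^2d$. Consider learners for the linear family whose expected excess risk is at most $\epsilon$ in every environment.
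\begin{enumerate}
\item[(i)] The smallest sufficient budget of examples is $\tT(dk^3\epsilon^{-2})$, with or without adaptive sampling. It is attained by $t=\tO(dk^2\epsilon^{-2})$ tasks of sizes $n_j=\lceil kt/j\rceil$.
\item[(ii)] The smallest sufficient number of tasks is $\tT(dk^2\epsilon^{-2})$, even if their sizes are unrestricted.
\item[(iii)] If all tasks have the same size, the smallest sufficient budget of examples is $\tT(dk^3\epsilon^{-4})$.
\end{enumerate}
\end{corollary}

For an illustration, take $t\ge dk^2$ and power-law sizes $n_j=\lceil k(t/j)^a\rceil$ with $a\ge0$. Then \eqref{eq:psi} is of order $(dk^2/t)^{(a\wedge1)/2}$. The rate improves with $a$ until the Zipf exponent $a=1$. At that point $\mathcal O(k\log t)$ examples per task on average are as useful, up to logarithms, as unlimited data from all $t$ tasks.

\section{Analysis of Multilevel Metalearning}

\subsection{Proof Overview}

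For the upper bound we treat the bias and the fluctuations of $\widehat R$ separately. The bias is governed by the largest task. The fluctuation of level $l$ is governed by its range $b_l$ and the number $T_l$ of tasks that reach it.

For the lower bound we build environments indexed by binary strings. We first show that a good representation determines most bits of the string. We then show that small tasks say almost nothing about the string, and that each large task says little, and only about one bit. The lemmas are proved in the appendices.

\subsection{Bias and Fluctuations of the MLMC Estimator}

\begin{lemma}[Bias]\label{lem:bias}
Under Assumption~\ref{as:vc}, every $h\in\cH$ satisfies
$|\E\widehat R(h)-R_\cQ(h)|\le C\sqrt{1\wedge v/n_1}$.
\end{lemma}

\begin{lemma}[Uniform Fluctuations]\label{lem:dev}
Under Assumption~\ref{as:growth}, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}\big|\widehat\Delta_l(h)-\E\widehat\Delta_l(h)\big|\le5b_l\sqrt{1\wedge\bar D/T_l}
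\qquad\text{for all }0\le l\le L.
\]
\end{lemma}

For a fixed $h$, clipping is rarely active, and this is all that Lemma~\ref{lem:bias} needs. For an $h$ chosen after seeing the data, an unclipped correction could be of order one. Clipping is what yields the factor $b_l$ in Lemma~\ref{lem:dev}.

\subsection{Construction of Hard Environments}\label{sec:hard}

Fix positive integers $v_0,m,p,q$, and let $k=v_0+m+p$ and $d=k+q$. We write vectors of $\R^d$ as
\[
z=(\xi,\zeta,\alpha,\beta)\in\R^{v_0}\times\R^m\times\R^p\times\R^q.
\]
The class $\cF_B$ consists of the classifiers $\sgn(\langle z,x\rangle+z_0)$ with $z$ in the row space $U$ of $B$, so we identify $B$ with $U$. Enlarging $U$ cannot increase the risk, and we may assume that $\dim U=k$. We call $U$ \emph{standard} if it equals
\[
U_A=\{(\xi,\zeta,\alpha,A\alpha):\xi\in\R^{v_0},\zeta\in\R^m,\alpha\in\R^p\}
\]
for some $A\in\R^{q\times p}$. A classifier will use $\alpha$ to select a column of $A$, use $\zeta$ to expand one entry into bits, and use $\xi$ to fit $v_0$ separate groups of points. The expansion relies on the following code.

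\begin{lemma}[Many Bits in One Number]\label{lem:code}
Let $r=\lfloor m/(2\log_2(2m^2))\rfloor$. There are an affine space $\cA=\{\zeta\in\R^m:H\zeta=\mathbf h\}$, a set $I\subseteq[m]$ with $|I|\ge m/10$, and a vector $a\in\R^m$ such that:
\begin{enumerate}
\item[(i)] every pattern in $\{0,1\}^I$ extends to a point of $\cA\cap\{0,1\}^m$;
\item[(ii)] the map $\zeta\mapsto\langle a,\zeta\rangle$ is injective on the set $\cZ$ of points of $\cA$ that have at most $r$ coordinates outside $\{0,1\}$.
\end{enumerate}
For $m=1$ one can take $\cA=\R$, $I=\{1\}$ and $a=1$.
\end{lemma}

\paragraph{Probes.}
Fix noise levels $\tau,\Lambda>0$. For a subspace $W\subseteq\R^d$, vectors $w,x_0\in\R^d$ and a number $\theta\in[-1,1]$, the \emph{probe} $\mathsf P(W,w,x_0,\theta)$ is the law of
\begin{equation}\label{eq:probe}
x=x_0+\varsigma w+\Lambda\,\Pi_{W^\perp}g+\tau g',\qquad y=\varsigma\chi.
\end{equation}
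Here $\Pi_{W^\perp}$ is the orthogonal projection, $g,g'\sim\mathcal N(0,I_d)$, $\varsigma$ is a uniform sign, and $\chi$ is a sign with mean $\theta$. The four variables are independent. When $\Lambda$ is large, a classifier can do noticeably better than chance on the probe only if $z$ lies close to $W$.

\paragraph{Anchor tasks.}
An anchor is a task $\mathsf P(W,w,0,1)$ with random $w$. For the \emph{first kind}, $w$ is standard Gaussian in the first $k$ coordinates, and $W$ is spanned by $w$ and the last $q$ coordinate vectors. For the \emph{second kind}, $w$ is standard Gaussian in the first $v_0+m$ coordinates, and $W$ is spanned by $w$. The other coordinates of $w$ are zero. Anchors penalize subspaces that are far from standard.

\paragraph{Query tasks.}
An \emph{address} is a triple $u=(i,j,l)\in[q]\times[p]\times I$. There are $D_0=pq|I|$ addresses. For $l'\in[m]$ and $\sigma\in\{0,1\}$, define
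\begin{align*}
W_{ij}&=\big\{z:\ \alpha_{j'}=0\text{ for all }j'\ne j,\ \ H\zeta=\alpha_j\mathbf h,\ \ \langle a,\zeta\rangle=\beta_i\big\},\\
W_{ij}^{l',\sigma}&=\big\{z\in W_{ij}:\ \zeta_{l'}=\sigma\alpha_j\big\}.
\end{align*}
Let $w_j$ and $e_c$ be the coordinate vectors with $\langle z,w_j\rangle=\alpha_j$ and $\langle z,e_c\rangle=\xi_c$. Put $\rho=(r+1)/m\le1$ and $\lambda=\rho/4$. For $\theta\in[-1,1]^{v_0}$, the query task is the mixture
\begin{equation}\label{eq:query}
P_{u,\sigma,\theta}=\frac{1-\lambda}{2m}\sum_{l'=1}^m\sum_{\sigma'\in\{0,1\}}\mathsf P\big(W_{ij}^{l',\sigma'},w_j,0,1\big)
+\frac\lambda{v_0}\sum_{c=1}^{v_0}\mathsf P\big(W_{ij}^{l,\sigma},w_j,e_c,\theta_c\big).
\end{equation}
The first part rewards a classifier for expanding $A_{ij}$ into bits. The second part gives a further reward, depending on $\theta$, if bit $l$ equals $\sigma$.

\paragraph{Environments.}
Fix $\eta\in(0,1/2]$ and distributions $\nu_0,\nu_1$ on $[-1,1]$, and let $\mu_\omega=\int\max\{x,0\}\,\nu_\omega(dx)$. For $s\in\{0,1\}^{D_0}$, the environment $\cQ_s$ produces an anchor of the first kind, an anchor of the second kind, or a query, each with probability $1/3$. For a query it draws $(u,\sigma)$ uniformly, then a hidden bit $\omega$ with
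\[
\Pr(\omega=1\mid u,\sigma)=\begin{cases}(1+\eta)/2&\text{if }\sigma=s_u,\\(1-\eta)/2&\text{otherwise,}\end{cases}
\]
and finally $\theta\sim\nu_\omega^{\otimes v_0}$.

By Lemma~\ref{lem:code}(i), for each $s,i,j$ we can choose $\zeta^{s,ij}\in\cA\cap\{0,1\}^m$ with $\zeta^{s,ij}_l=s_{(i,j,l)}$ for all $l\in I$. The intended representation for $\cQ_s$ is $U_{A^s}$, where $A^s_{ij}=\langle a,\zeta^{s,ij}\rangle$.

\begin{lemma}[From Representations to Strings]\label{lem:reduce}
For every $\kappa>0$ there are $\tau,\Lambda>0$ and a map $U\mapsto s'(U)\in\{0,1\}^{D_0}$ such that, for all $s$ and all $k$-dimensional subspaces $U$,
\[
R_{\cQ_s}(U)-R_{\cQ_s}(U_{A^s})\ge\frac{\lambda\eta(\mu_1-\mu_0)}{12D_0}\Ham\big(s,s'(U)\big)-\kappa,
\]
where $\Ham$ is the Hamming distance.
\end{lemma}

\subsection{Challenge with Small Tasks}\label{sec:small}

We now choose $\nu_0$ and $\nu_1$ so that $\mu_1-\mu_0$ is large but $n$ examples do not reveal $\omega$. We use the following known fact \cite[Lemma 1]{cailow}, in which the order of the gap is Bernstein's bound on polynomial approximation of $|x|$. For every even $K\ge2$ there are two distributions on $[-1,1]$ whose moments of orders $1,\dots,K$ agree and whose first absolute moments differ by at least $2c_0/K$.

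Given $(t,T,n)$, let $K$ be the least even integer with $K\ge\log_2(2tv_0)$, and set
\begin{equation}\label{eq:params}
\vartheta=\tfrac12\sqrt{1\wedge v_0/n},\qquad \eta=\tfrac14\sqrt{1\wedge D_0/T}.
\end{equation}
Let $\nu_0,\nu_1$ be the two distributions rescaled to $[-\vartheta,\vartheta]$, where $\nu_1$ has the larger absolute moment. Since $\max\{x,0\}=(|x|+x)/2$ and the means agree,
\begin{equation}\label{eq:gap}
\mu_1-\mu_0\ge c_0\vartheta/K.
\end{equation}
The next two lemmas use these choices and hold for all $\tau,\Lambda>0$.

\begin{lemma}[Small Tasks]\label{lem:tv}
Fix $(u,\sigma)$. Let $M_\omega$ be the law of $n$ examples from $P_{u,\sigma,\theta}$ when $\theta\sim\nu_\omega^{\otimes v_0}$. Then $\TV(M_0,M_1)\le1/t$.
\end{lemma}

\begin{lemma}[Recovering the String]\label{lem:assouad}
Suppose a $(t,T,n)$-limited learner is run on $\cQ_s$ and outputs $\widehat s\in\{0,1\}^{D_0}$. If $s$ is uniformly random, then $\E\Ham(s,\widehat s)\ge D_0/4$.
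\end{lemma}

\begin{table}[h]
\centering
\caption{Agnostic proper metalearning of the linear family, with logarithmic factors omitted.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Task sizes & Tasks & Examples per task & Total & Optimal among\\
\midrule
Equal \cite{aliakbarpour} & $dk^2\epsilon^{-4}$ & $k\epsilon^{-2}$ & $dk^3\epsilon^{-6}$ & \\
Equal (this work) & $dk^2\epsilon^{-2}$ & $k\epsilon^{-2}$ & $dk^3\epsilon^{-4}$ & equal sizes\\
Zipf (this work) & $dk^2\epsilon^{-2}$ & $k$ on average & $dk^3\epsilon^{-2}$ & all sampling rules\\
\bottomrule
\end{tabular}
\end{table}

These lemmas explain the form of \eqref{eq:psi}. An effect of size about $\sqrt{v/n}$ can be hidden from all tasks of size at most $n$, and $T$ larger tasks determine it only to relative accuracy $\sqrt{D/T}$. A good profile must control the product at every scale $n$, and Zipf's law makes it the same at all scales. Table~\ref{tab} lists the resulting costs.

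\section{Conclusion}

We found the minimax excess risk of agnostic metalearning of linear representations for all task sizes, up to logarithmic factors. With equal sizes the $\epsilon^{-4}$ cost of the plug-in bias is unavoidable. With Zipf sizes, a few large tasks correct the bias of many small ones, and the cost falls to $\epsilon^{-2}$.

The results are statistical, and we do not claim that Algorithm~\ref{alg} can be implemented efficiently. The upper bound also relies on large and small tasks coming from the same environment. The exact logarithmic factors remain open.

\appendix

\section{Proof of Lemma \ref{lem:growth}}

Halfspaces in $\R^k$ have VC dimension $k+1$, which gives Assumption~\ref{as:vc}. Fix $x_1,\dots,x_N$ and let $M$ be the $N\times(k+1)$ matrix with rows $((Bx_i)^\top,1)$. The restriction of $\cF_B$ to these points is determined by the set $\mathcal S\subseteq\{-,0,+\}^N$ of sign vectors of the column space of $M$. We first verify the standard fact that the signs of the square minors of $M$ determine $\mathcal S$.

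These signs determine the rank $k'\ge1$ of $M$ and the lexicographically first set of $k'$ independent columns. Delete the other columns. Call a nonzero $y\in\R^{k'}$ \emph{basic} if it is orthogonal to $k'-1$ independent rows. The minors determine which sets of rows are independent. For a basic $y$, the entry $(My)_i$ is a fixed nonzero multiple of the determinant formed by those rows and row $i$. Hence the signs of the minors determine the sign vectors of $My$ for all basic $y$.

Now fix a sign vector $\varsigma$. Consider the cone of all $y$ such that each $(My)_i$ is zero or has sign $\varsigma_i$. It contains no line, so it is generated by its extreme rays, which are basic. Therefore $\varsigma\in\mathcal S$ if and only if, for each $i$ with $\varsigma_i\ne0$, some basic $y$ in the cone has $(My)_i\ne0$. This condition depends only on the sign vectors of $My$ for basic $y$.

There are at most $\sum_i\binom Ni\binom{k+1}i\le(N+1)^{k+1}$ square minors. Each is a polynomial of degree at most $k$ in the $dk$ entries of $B$. By Warren's theorem \cite{warren}, in the form that allows zero signs \cite{gj}, any $Q\ge1$ such polynomials have at most $(8ekQ)^{dk}$ sign patterns. Thus
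\[
\log\Gamma(N)\le dk\log\big(8ek(N+1)^{k+1}\big)\le Cdk^2\log(2N).
\]

\section{Proof of Lemma \ref{lem:bias}}

Fix $h$ and condition on the task $P$. Changing one example changes $Z_n$ by at most $1/n$. By \eqref{eq:vc} and the bounded differences inequality \cite{blm},
\[
\Pr\Big(Z_n>(C_0+1)\sqrt{\bar v/n}\Big)\le\Pr\Big(Z_n>\E Z_n+\sqrt{\log(2N)/n}\Big)\le(2N)^{-2}.
\]
For $l\ge1$ we have $|\Delta_l(h,S)|\le Z_{2^l}+Z_{2^{l-1}}$, and also $|\Delta_l(h,S)|\le1$. Since $1+\sqrt2\le3$, it follows that $|\Delta_l(h,S)|>b_l$ with probability at most $N^{-2}$. So clipping changes the mean of level $l$ by at most $N^{-2}$. Level $0$ is unchanged because $b_0=1$.

Let $P\sim\cQ$ and $S\sim P^{2^L}$. For $i\le T_l$, the variable $\Delta_l(h,S_i)$ has the law of $\Delta_l(h,S)$, and $\sum_{l=0}^L\Delta_l(h,S)=\opt_h(S)$. Therefore
\[
|\E\widehat R(h)-R_\cQ(h)|\le\E|\opt_h(S)-\opt_h(P)|+\frac L{N^2}
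\le\Big(1\wedge C_0\sqrt{v/2^L}\Big)+\frac1N.
\]
The claim follows from $2^L>n_1/2$ and $1/N\le\sqrt{1\wedge v/n_1}$.

\section{Proof of Lemma \ref{lem:dev}}

Fix $l$ and let $Y_l$ be the supremum in the statement. The prefixes $S_i^{[2^l]}$, $i\le T_l$, are independent and identically distributed. Given the data, the vector
\[
\big(\clip_{b_l}(\Delta_l(h,S_i))\big)_{i\le T_l}\in[-b_l,b_l]^{T_l}
\]
depends on $h$ only through the restriction of $\cF_h$ to at most $N$ points. It thus takes at most $\Gamma(N)$ values. Symmetrization over tasks and the maximal inequality for finitely many Rademacher sums \cite{blm} give
\[
\E Y_l\le2b_l\sqrt{2\log(2\Gamma(N))/T_l}.
\]
Replacing one task changes $Y_l$ by at most $2b_l/T_l$. Hence, with probability at least $1-\delta/N$,
\[
Y_l\le\E Y_l+b_l\sqrt{2\log(N/\delta)/T_l}\le5b_l\sqrt{\bar D/T_l}.
\]
Also $Y_l\le2b_l$ always. A union bound over the $L+1\le N$ levels completes the proof.

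\section{Proof of Lemma \ref{lem:code}}

Choose a prime $\pi$ with $m<\pi\le2m$. Let $H$ be the $r\times m$ integer matrix with entries $H_{ij}=j^{i-1}\bmod\pi$. If $r=0$, it has no rows and imposes no constraint. Any $r$ columns form a Vandermonde matrix modulo $\pi$. Their determinant is therefore a nonzero integer, and they are independent over $\R$.

For $\zeta\in\{0,1\}^m$, each entry of $H\zeta$ is an integer in $[0,2m^2-1]$. So $H\zeta$ takes at most $(2m^2)^r\le2^{m/2}$ values, and some value $\mathbf h$ has at least $2^{m/2}$ Boolean preimages. This defines $\cA$. The binary entropy of $1/10$ is less than $1/2$, so $\sum_{i\le m/10}\binom mi<2^{m/2}$. By the Sauer--Shelah lemma, $\cA\cap\{0,1\}^m$ shatters a set $I$ of more than $m/10$ coordinates. This proves (i).

A point of $\cZ$ is determined by the positions and values of its Boolean coordinates. Indeed, the at most $r$ other coordinates solve a linear system with independent columns. Hence $\cZ$ is finite. Any $a$ that is not orthogonal to a difference of two distinct points of $\cZ$ satisfies (ii). For $m=1$ we have $r=0$ and $\cZ=\{0,1\}$, which gives the last claim.

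\section{Proof of Lemma \ref{lem:reduce}}

\subsection{Gains}

The \emph{gain} of a classifier $(z,z_0)$ on a task is $\E[y\sgn(\langle z,x\rangle+z_0)]$. The gain of a subspace $U$ is the supremum over $z\in U$ and $z_0\in\R$. Its average over $\cQ_s$ is $G_s(U)=1-2R_{\cQ_s}(U)$.

A classifier with $z=0$ has gain zero on every probe. For $z\ne0$, integrating out the Gaussians in \eqref{eq:probe} shows that the gain on $\mathsf P(W,w,x_0,\theta)$ is $\theta\phi$, where
\begin{equation}\label{eq:phi}
\phi=\Phi\Big(\frac{b'+\langle z,w\rangle}{\sd(z)}\Big)-\Phi\Big(\frac{b'-\langle z,w\rangle}{\sd(z)}\Big),
\qquad \sd(z)^2=\Lambda^2\|\Pi_{W^\perp}z\|^2+\tau^2\|z\|^2.
\end{equation}
Here $b'=\langle z,x_0\rangle+z_0$, and $\Phi$ is the standard normal distribution function. In particular,
\begin{equation}\label{eq:phibound}
\phi\text{ has the sign of }\langle z,w\rangle,\qquad |\phi|\le1\wedge\frac{|\langle z,w\rangle|}{\sd(z)}.
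\end{equation}

Put $\gamma=(1-\lambda)/2\ge3/8$ and $\mu(\theta)=\frac1{v_0}\sum_c\max\{\theta_c,0\}$. For strings $s,s'$, define the ideal gain
\[
G^\circ(s,s')=\frac23+\frac13\,\E\big[\gamma+\lambda\mu(\theta)\mathbf 1\{s'_u=\sigma\}\big],
\]
where $(u,\sigma,\theta)$ is a query drawn from $\cQ_s$. The conditional mean of $\mu(\theta)$ given $(u,\sigma)$ is larger by $\eta(\mu_1-\mu_0)$ when $\sigma=s_u$ than when $\sigma\ne s_u$. Each pair $(u,\sigma)$ has probability $1/(2D_0)$, so
\begin{equation}\label{eq:ideal}
G^\circ(s,s)-G^\circ(s,s')=\frac{\lambda\eta(\mu_1-\mu_0)}{6D_0}\Ham(s,s').
\end{equation}

\subsection{The Intended Representations}

We claim that there are $\tau>0$ and $\Lambda_0$ such that
\begin{equation}\label{eq:honest}
G_s(U_{A^s})\ge G^\circ(s,s)-\kappa\qquad\text{for all $s$ and all }\Lambda\ge\Lambda_0.
\end{equation}

For an anchor of either kind, take $z_0=0$ and the vector $z\in U_{A^s}$ that agrees with $w$ in the first $k$ coordinates. Then $z\in W$ and $\langle z,w\rangle=\|w\|^2>0$ almost surely. By \eqref{eq:phi}, its gain does not depend on $\Lambda$ and tends to $1$ as $\tau\to0$. By bounded convergence, the same holds after averaging over $w$.

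For a query with $u=(i,j,l)$, take $z_0=0$ and the vector $z\in U_{A^s}$ in which $\alpha$ is the $j$th unit vector, $\zeta=\zeta^{s,ij}$, and $\xi_c=2\cdot\mathbf 1\{\theta_c<0\}$. Then $z\in W_{ij}$ and $\langle z,w_j\rangle=1$.
\begin{itemize}
\item For each $l'$, the vector $z$ lies in one of the two spaces $W_{ij}^{l',\sigma'}$. The gain on that probe does not depend on $\Lambda$ and tends to $1$ as $\tau\to0$. The gain on the other is nonnegative. In the limit, the first part of \eqref{eq:query} contributes at least $\gamma$.
\item If $s_u=\sigma$, then $z\in W_{ij}^{l,\sigma}$. For the $c$th probe of the second part we have $b'=\xi_c$, so $\phi$ does not depend on $\Lambda$ and tends to $\mathbf 1\{\theta_c\ge0\}$ as $\tau\to0$. In the limit, this part contributes $\lambda\mu(\theta)$.
\item If $s_u\ne\sigma$, then $z\notin W_{ij}^{l,\sigma}$. By \eqref{eq:phibound}, the contribution of the second part tends to $0$ as $\Lambda\to\infty$, uniformly in $\tau$.
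\end{itemize}
There are finitely many strings $s$, and finitely many vectors $z$ are used for queries. So these limits are uniform, and \eqref{eq:honest} follows. We fix this $\tau$ from now on.

\subsection{Arbitrary Representations}

We claim that for all sufficiently large $\Lambda$, every $k$-dimensional $U$ admits a string $s'$ with
\begin{equation}\label{eq:sound}
G_s(U)\le G^\circ(s,s')+\kappa\qquad\text{for all }s.
\end{equation}
Suppose not. Then along a sequence $\Lambda\to\infty$ there are subspaces $U^\Lambda$ that admit no such string. The Grassmannian is compact, so we may assume that $U^\Lambda\to U$. There are finitely many $s$, so it suffices to find $s'$ such that
\begin{equation}\label{eq:limsup}
\limsup_\Lambda G_s(U^\Lambda)\le G^\circ(s,s')\qquad\text{for all }s.
\end{equation}

The law of the task parameters, $w$ or $(u,\sigma,\theta)$, does not depend on $\Lambda$, and gains are at most $1$. By the reverse Fatou lemma, we may bound the limit superior for each value of the parameters separately. Fix such a value, and choose classifiers from $U^\Lambda$ whose gains converge to the limit superior along a subsequence. All bounds below are nonnegative, so classifiers with $z=0$ can be ignored. After rescaling and passing to a further subsequence, their vectors $z^\Lambda$ converge to a unit vector $z\in U$.

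For any probe, \eqref{eq:phibound} now gives
\begin{equation}\label{eq:vanish}
\phi\to0\quad\text{unless}\quad z\in W\text{ and }\langle z,w\rangle\ne0.
\end{equation}
Indeed, if $z\notin W$ then $\sd(z^\Lambda)\to\infty$. If $\langle z,w\rangle=0$, then $\langle z^\Lambda,w\rangle\to0$ while $\sd(z^\Lambda)\ge\tau$. Moreover, if $\langle z,w\rangle\ne0$, then $\phi$ eventually has the sign of $\langle z,w\rangle$.

\paragraph{Case 1: $U$ is not standard.}
A $k$-dimensional subspace is standard exactly when it has two properties: its projection to the first $k$ coordinates is onto, and it contains the first $v_0+m$ coordinate vectors.

If the first property fails, then for almost every anchor of the first kind, $w$ lies outside the projection of $U$. Every $z\in U\cap W$ then vanishes in the first $k$ coordinates, so $\langle z,w\rangle=0$. If the second property fails, then $U\cap W=\{0\}$ for almost every anchor of the second kind. In both situations, \eqref{eq:vanish} shows that one kind of anchor has limiting gain zero. Hence $\limsup G_s(U^\Lambda)\le2/3$, and \eqref{eq:limsup} holds for any $s'$.

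\paragraph{Case 2: $U=U_A$.}
Define a string $\dec(A)$ as follows. Its bit at $(i,j,l)$ is $1$ if some $\bar\zeta\in\cZ$ has $\langle a,\bar\zeta\rangle=A_{ij}$ and $\bar\zeta_l=1$, and it is $0$ otherwise. Anchors have gain at most $1$. So \eqref{eq:limsup} holds with $s'=\dec(A)$ once we show that the limiting gain on $P_{u,\sigma,\theta}$ is at most
\begin{equation}\label{eq:querybound}
\gamma+\lambda\mu(\theta)\mathbf 1\{\dec(A)_u=\sigma\}.
\end{equation}

Write $u=(i,j,l)$ and $z=(\xi,\zeta,\alpha,\beta)$. If $z\notin W_{ij}$ or $\alpha_j\le0$, the first part of \eqref{eq:query} contributes at most $0$ in the limit. The total is then at most $\lambda\le\gamma$.

Otherwise put $\bar\zeta=\zeta/\alpha_j$. Since $z\in W_{ij}\cap U_A$, we have $\bar\zeta\in\cA$ and $\langle a,\bar\zeta\rangle=\beta_i/\alpha_j=A_{ij}$. Also, $z\in W_{ij}^{l',\sigma'}$ if and only if $\bar\zeta_{l'}=\sigma'$. By \eqref{eq:vanish}, the first part contributes at most $\gamma$ times the fraction of Boolean coordinates of $\bar\zeta$.
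\begin{itemize}
\item If $\bar\zeta\notin\cZ$, this fraction is at most $1-\rho$. The total is at most $\gamma(1-\rho)+\lambda\le\gamma$, because $\lambda=\rho/4\le\gamma\rho$.
\item If $\bar\zeta\in\cZ$, the first part contributes at most $\gamma$. In the second part we eventually have $\phi\in[0,1]$, so it contributes at most $\lambda\mu(\theta)\mathbf 1\{\bar\zeta_l=\sigma\}$. By Lemma~\ref{lem:code}(ii), $\bar\zeta$ is the only point of $\cZ$ with $\langle a,\bar\zeta\rangle=A_{ij}$. Hence $\bar\zeta_l=\sigma$ implies $\dec(A)_u=\sigma$.
\end{itemize}
This proves \eqref{eq:querybound}, and with it \eqref{eq:sound}.

\paragraph{Combining the bounds.}
Fix $\Lambda\ge\Lambda_0$ for which \eqref{eq:sound} holds, and let $s'(U)$ be the lexicographically first admissible string. Then
\[
R_{\cQ_s}(U)-R_{\cQ_s}(U_{A^s})=\tfrac12\big(G_s(U_{A^s})-G_s(U)\big)
\ge\tfrac12\big(G^\circ(s,s)-G^\circ(s,s'(U))\big)-\kappa,
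\]
and \eqref{eq:ideal} gives the lemma.

\section{Proof of Lemma \ref{lem:tv}}

Reveal, for every example, the probe that generated it and its variables $\varsigma,g,g'$. This can only increase the total variation distance, and the law of the revealed variables does not depend on $\omega$. What remains are the signs $\chi$ from the second part of \eqref{eq:query}.

Let $N_c\sim\mathrm{Bin}(n,\lambda/v_0)$ be the number of examples from the $c$th probe of that part. Given the revealed variables, the $v_0$ groups of signs are independent. With respect to the uniform distribution on $\{\pm1\}^{N_c}$, group $c$ has density
\[
\int\prod_{i=1}^{N_c}(1+x\chi_i)\,\nu_\omega(dx)=\sum_{S\subseteq[N_c]}\Big(\int x^{|S|}\,\nu_\omega(dx)\Big)\prod_{i\in S}\chi_i.
\]
The coefficients for $\omega=0$ and $\omega=1$ agree when $|S|\le K$, and otherwise differ by at most $2\vartheta^{|S|}$. By Cauchy--Schwarz and Parseval's identity, the total variation distance for group $c$ is at most $\big(\sum_{i>K}\binom{N_c}i\vartheta^{2i}\big)^{1/2}$.

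We have $\E\binom{N_c}i=\binom ni(\lambda/v_0)^i\le(n/v_0)^i$, and $n\vartheta^2/v_0\le1/4$ by \eqref{eq:params}. Summing over the groups and using Jensen's inequality gives
\[
\TV(M_0,M_1)\le v_0\Big(\sum_{i>K}4^{-i}\Big)^{1/2}\le v_02^{-K}\le1/t.
\]

\section{Proof of Lemma \ref{lem:assouad}}

We give the learner more information, in two stages. In the first stage it receives the first $n$ examples of each of the $t$ tasks, together with a description of the task. For an anchor this is its kind and its vector $w$, and for a query it is $(u,\sigma)$. In the second stage it may adaptively select at most $T-1$ distinct queries and learn their values $(\omega,\theta)$. It can generate further examples from anchors and from selected queries by itself, so it can simulate any $(t,T,n)$-limited learner.

Let $\mathbb P_s$ be the law of the transcript, including the learner's random seed, and let $s^u$ be $s$ with bit $u$ flipped. We use the chain rule to bound $\sum_u\KL(\mathbb P_s\|\mathbb P_{s^u})$.

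\paragraph{First stage.}
The tasks are independent, and the law of their descriptions does not depend on $s$. Given its description, the sample of a task has the same law under $s$ and $s^u$ unless the task is a query with address $u$. In that case the two laws are $\frac{1\pm\eta}2M_1+\frac{1\mp\eta}2M_0$. Each is at least $(M_0+M_1)/4$, and their difference is $\pm\eta(M_1-M_0)$. Bounding the KL divergence by the $\chi^2$ divergence and applying Lemma~\ref{lem:tv} gives at most
\[
4\eta^2\int\frac{(dM_1-dM_0)^2}{dM_0+dM_1}\le8\eta^2\TV(M_0,M_1)\le\frac{8\eta^2}t.
\]
A task has at most one address. So the first stage contributes at most $8\eta^2$ to the sum over $u$.

\paragraph{Second stage.}
Each selection is a function of the transcript so far. By independence of the tasks, the conditional law of the selected $(\omega,\theta)$ is its posterior given the first-stage data of that task alone. This posterior is the same under $s$ and $s^u$ unless the task has address $u$. In that case the law of $\theta$ given $\omega$ and the data is still the same, and the posterior log-odds of $\omega$ differ by
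\[
2\log\frac{1+\eta}{1-\eta}\le5\eta.
\]
(If the data determine $\omega$, the posteriors coincide.) The function $\log(1+e^x)$ has second derivative at most $1/4$. Hence two Bernoulli laws whose log-odds differ by $x$ have KL divergence at most $x^2/8$. Each selection therefore contributes at most $4\eta^2$ to the sum over $u$.

\paragraph{Combining the stages.}
For every $s$ we obtain $\sum_u\KL(\mathbb P_s\|\mathbb P_{s^u})\le8\eta^2T$. By the inequalities of Pinsker and Jensen, and by \eqref{eq:params},
\[
\frac1{D_0}\sum_u\TV(\mathbb P_s,\mathbb P_{s^u})\le\sqrt{\frac{4\eta^2T}{D_0}}\le\frac12.
\]
Finally, $\mathbb P_s(\widehat s_u\ne s_u)+\mathbb P_{s^u}(\widehat s_u=s_u)\ge1-\TV(\mathbb P_s,\mathbb P_{s^u})$. Averaging over $s$ and summing over $u$ gives $2\,\E\Ham(s,\widehat s)\ge D_0/2$.

\section{Proof of the Main Results}

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\Psi=\Psi_{\bar D,\bar v}(\bn)$. Since $\bar D\ge1$, the term $j=1$ of \eqref{eq:psi} shows that the bias in Lemma~\ref{lem:bias} is at most $C\Psi$.

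For a level $l$, take $j=T_l+1$. Then $j\le t+1$, $j\le2T_l$ and $n_j<2^l$. Hence
\[
b_l\sqrt{1\wedge\bar D/T_l}\le3(C_0+1)\sqrt{1\wedge\bar v/n_j}\cdot\sqrt{2(1\wedge\bar D/j)}\le C\Psi.
\]
On the event of Lemma~\ref{lem:dev}, we therefore have $\sup_h|\widehat R(h)-R_\cQ(h)|\le C(L+2)\Psi$. The excess risk of a minimizer of $\widehat R$ is at most twice this supremum, and $L+2\le C\log(2N)$.

\subsection{Proof of Theorem \ref{thm:lower}}

Use the environments of Section~\ref{sec:hard} with the parameters of Section~\ref{sec:small}. Apply Lemma~\ref{lem:reduce} with $\kappa=\lambda\eta(\mu_1-\mu_0)/96$. Let $\widehat U$ be the row space of the learner's output, enlarged to dimension $k$ if necessary, and apply Lemma~\ref{lem:assouad} to $\widehat s=s'(\widehat U)$. If the family contains all the representations $U_{A^s}$, then some $s$ satisfies
\begin{equation}\label{eq:master}
\E\,\cE_{\cQ_s}(\widehat h)\ge\frac{\lambda\eta(\mu_1-\mu_0)}{96}
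\ge\frac{1}{C\log(2m)\log(2tv_0)}\sqrt{\Big(1\wedge\frac{D_0}T\Big)\Big(1\wedge\frac{v_0}n\Big)}.
\end{equation}
The second inequality uses \eqref{eq:params}, \eqref{eq:gap} and $\lambda\ge1/(8\log_2(2m^2))$. It remains to choose the block sizes.

\paragraph{Case (a).} Take $v_0=m=\lfloor k/3\rfloor\ge k/5$, $p=k-2m\ge k/3$ and $q=d-k\ge d/2$. Then $D_0=pq|I|\ge dk^2/300$.

\paragraph{Case (b).} Take $v_0=\lfloor k/3\rfloor$, $m=1$, $p=k-v_0-1\ge k/3$ and $q=d-k$. Then $D_0\ge dk/6$. With $a=1$, the entries of $A^s$ lie in $\{0,1\}$, so $U_{A^s}$ is the row space of a matrix in $\{0,1\}^{k\times d}$.

\paragraph{Case (c).} Take $v_0=v-3\ge v/4$, $m=p=1$ and $q=D$, so that $D_0=D$. Let the family consist of the $2^D$ subspaces $U_{A^s}$. With $a=1$, it does not depend on $(t,T,n)$. Each of its classes has VC dimension $k+1=v$.

\medskip
In each case \eqref{eq:master} gives the stated bound.

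\subsection{Proof of Corollary \ref{cor:profile}}

For the lower bound, apply Theorem~\ref{thm:lower}(a) with $(T,n)=(j,n_j)$, where $j$ attains the maximum in \eqref{eq:psi}.

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/N$. Lemma~\ref{lem:growth} gives $\bar D\le Cdk^2\log(2N)$ and $\bar v\le Ck\log(2N)$, so $\Psi_{\bar D,\bar v}(\bn)\le C\log(2N)\Psi_{dk^2,k}(\bn)$. The failure event adds at most $1/N\le\Psi_{dk^2,k}(\bn)$ to the expectation.

\subsection{Proof of Corollary \ref{cor:budget}}

Put $D=dk^2$.

\paragraph{Upper bounds.}
For $n_j=\lceil kt/j\rceil$ and $j\le t$, we have $(D/j)(k/n_j)\le D/t$. The term $j=t+1$ of \eqref{eq:psi} is also at most $\sqrt{D/t}$. So $\Psi_{D,k}(\bn)\le\sqrt{D/t}$, while $N\le t+kt(1+\log t)$. By Corollary~\ref{cor:profile}, it suffices to take $t=\lceil CD\epsilon^{-2}\log^4(d/\epsilon)\rceil$ with $C$ large enough. This gives
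\[
N=\mathcal O\big(dk^3\epsilon^{-2}\log^5(d/\epsilon)\big),
\]
and proves the upper bounds in (i) and (ii).

For $t$ tasks of equal size $n$, we have $\Psi_{D,k}(\bn)\le\max\{\sqrt{k/n},\sqrt{D/t}\}$. The same $t$ and $n=\lceil Ck\epsilon^{-2}\log^4(d/\epsilon)\rceil$ give the upper bound in (iii).

\paragraph{Lower bounds.}
We may assume that the budget of examples in (i) and (iii), or of tasks in (ii), is at most $dk^3\epsilon^{-4}$, since otherwise there is nothing to prove. Then $\log(k)\log(tk)\le C\log^2(d/\epsilon)$. By Theorem~\ref{thm:lower}(a), a successful $(t,T,n)$-limited learner satisfies
\begin{equation}\label{eq:necessary}
\Big(1\wedge\frac DT\Big)\Big(1\wedge\frac kn\Big)\le\bar\epsilon^{\,2},\qquad \bar\epsilon=C_1\epsilon\log^2(d/\epsilon).
\end{equation}
If $c_2$ is small enough, then $\bar\epsilon\le1/2$.

A learner with a budget of $N$ examples is $(N,\lfloor N/k\rfloor+1,k)$-limited. So \eqref{eq:necessary} gives $N/k+1\ge D/\bar\epsilon^{\,2}$, which proves (i). A learner with $t$ tasks is $(t,t+1,0)$-limited, so $t+1\ge D/\bar\epsilon^{\,2}$, which proves (ii). If all its tasks have size $n$, it is also $(t,1,n)$-limited, so $n\ge k/\bar\epsilon^{\,2}$. The last two bounds give $nt\ge Dk/(2\bar\epsilon^{\,4})$, which proves (iii).

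\end{document}
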